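# Left-Null Rigidity:

Claude

*Autonomous unpublished manuscript*

# One Null Space Certifies the Weights of a Deep Transformer

**Abstract**

Zero-Direction Probing (Pandey, 2025) treats energy in a null space of the base activations as evidence of drift. A certificate needs the converse, that silence rules drift out. We prove such a converse for transformers of any fixed depth with causal softmax attention, rotary positions, SwiGLU layers and RMS normalisation. Under incoherence assumptions on the base model (A1–A4), we show three things. (i) The *Fisher Gap Theorem* (Thm. 1): the only Fisher-silent weight directions are the gauge symmetries, and all other eigenvalues are at least $1/\mathrm{polylog}(d)$, where $d$ is the width. (ii) The *Left-Null Rigidity Theorem* (Thm. 2): on $d\,\mathrm{polylog}(d)$ probes, leakage into the left null space of the last layer bounds the change of all weights in all layers, up to gauge and a polylogarithmic factor. This holds simultaneously for all moderate updates, including full-rank updates designed against the probes. (iii) A label-free *drift certificate* (Thm. 3), valid along arbitrary continuous training paths. Gaussian weights satisfy the assumptions with high probability (Thm. 4). The rate and the number of probes are optimal up to polylogarithmic factors.

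## 1 Introduction

Pandey [1] proposed to monitor a fine-tuned language model through the null spaces of the base model's activations. If a silent direction acquires energy, something has changed. The drift certificates envisaged in [1] require the opposite implication, and there are good reasons to doubt it. Later layers might cancel a change in an earlier one. An update designed against the probes might steer around them. Attention has symmetries, and depth might add approximate ones. So we ask:

> *If almost nothing leaks, how far can the model have **moved**?*

Let $H,\widehat H\in\mathbb R^{n\times d}$ hold the last-layer activations of the base weights $\theta$ and the new weights $\theta'$ on $n=d\,\mathrm{polylog}(d)$ probes. Let $U_0$ be an orthonormal basis of $\ker H^\top$. We prove that

$$\frac1n\|U_0^\top\widehat H\|_F^2\;\ge\;\frac{\operatorname{dist}(\theta',\theta)^2}{\mathrm{polylog}(d)} .$$

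Here dist is the Frobenius distance between all the weights of the two models, modulo the gauge symmetries. The inequality holds for every *moderate* update. This means that the weight matrices, in operator norm, and the pre-activations, on most probes, move by at most $1/\mathrm{polylog}(d)$.

**Setting and scope.** Depth and head dimension are fixed, while the width and the number of heads grow. Probes are two-token inputs with Gaussian embeddings. Residual branches may be as large as the residual stream, so the network need not be close to a shallow one.

**Contributions.**

1. **Fisher gap.** (Thm. 1) Modulo gauge, the Fisher matrix of the whole network has polylogarithmic condition number. This remains true when the last layer is known only up to a linear map.
2. **Rigidity.** (Thm. 2) One public set of probes detects every moderate update, at the rate displayed above.
3. **Certification.** (Thm. 3) Small leakage bounds the KL drift on unseen inputs. If training is monitored continuously, no assumption on the update is needed.
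4. **Random baseline.** (Thm. 4) The assumptions are deterministic, and Gaussian weights satisfy them.

**Limitations and outlook.** We do not treat an arbitrary distant $\theta'$ reached without monitoring. We verify the assumptions for random weights, not for trained ones. The polylogarithmic exponents depend on the architecture and are not optimised.

**Organisation.** Section 3 defines the model and the probe. Section 4.0 states the assumptions, and Sections 4.1–4.4 give the four theorems. Appendix A contains the remaining proofs.

## 2 Related Work

**Null-space monitoring and editing.** The leakage bounds of [1] concern one layer and show that leakage requires a change. Attention, propagation through residual paths and left-null analogues are listed there as open problems. AlphaEdit [2] builds updates that are silent on stored activations, which is why few probes cannot suffice.

**Representation geometry.** Left-null leakage is the residual of a linear regression between representations [3]. Linear dependencies among contexts are studied in [4]. For ReLU and softplus networks, Yamins and Nayebi [5] show that linear equivalence at the last layer propagates to earlier layers. The constant in their quantitative alignment theorem comes from compactness.

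**Identifiability.** Exact identifiability of deep networks goes back to Fefferman [6]. For attention, see Henry, Marchetti and Kohn [7] and Konda [8]. The closest work is Konda's identifiability theory for LLaMA-style decoders [9], which exploits inputs of large norm. Our question is stability: how the weight error depends on the observed error and on the width, at inputs of ordinary size.

**Stable recovery.** Zhong et al. [10] prove local strong convexity for one hidden layer. Fiedler et al. [11] stably recover the "entangled weights" of deep feed-forward networks and obtain the remaining parameters heuristically. Our formula (12) is their Hessian decomposition, applied to a different architecture.

**Information geometry.** For random networks, [12] computes the limiting Fisher spectrum with one hidden layer, [13] the mean, variance and top eigenvalue, and [14] an approximate unit-wise block structure. Lower bounds for the tangent kernel [15] concern directions in sample space. They do not exclude flat directions in weight space.

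We know of no earlier lower bound, even inverse polynomial in the width, on the smallest nonzero Fisher eigenvalue of a deep transformer of this architecture.

## 3 Left-Null Framework

An input is a matrix $x=(x^{(1)},x^{(2)})\in\mathbb R^{d\times2}$, with one column per token. The normalisation $N$ divides each column $v$ by $r(v)=(\varepsilon+|v|^2/d)^{1/2}$, where $\varepsilon>0$. Starting from $h_0=x$, layer $\ell=1,\dots,L$ computes

$$y_\ell=N(h_{\ell-1}),\qquad z_\ell=W_\ell y_\ell,\qquad h_\ell=h_{\ell-1}+V_\ell\varphi_\ell .$$

The output is the last token's final state, $f(x)=y_{L+1}^{(2)}$, where $y_{L+1}=N(h_L)$. The weights are $\theta=(W_\ell,V_\ell)_{\ell\le L}$. Normalisation gains are absorbed into the next matrix.

**Units.** Each layer is divided into units $p$. A unit owns a block of rows $W_p$ and a block of columns $V_p$. It reads $z_p=W_py_\ell$ and writes $\varphi_p=\psi(z_p)$. With $\sigma$ the logistic function, there are two types.

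- A *SwiGLU neuron* has $z^{(t)}=(a_t,v_t)\in\mathbb R^2$ and $\psi^{(t)}=\sigma(a_t)a_tv_t$.
- An *attention head* has $z^{(t)}=(q_t,k_t,v_t)\in\mathbb R^{3m}$ and

$$\psi^{(1)}=v_1,\qquad \psi^{(2)}=v_2+\sigma\!\left(\langle q_2,Rk_1-k_2\rangle/\sqrt m\right)(v_1-v_2).$$

This is causal softmax attention on two tokens, with a fixed orthogonal rotary matrix $R$.

**Gauge.** In any unit we may multiply the value rows by an invertible $G$ and replace $V_p$ by $V_pG^{-1}$. In a head we may also multiply the key rows by an invertible $G'$ that commutes with $R$, and the query rows by $G'^{-\top}$. These transformations $\gamma$ preserve the model on inputs of every length. Put

$$\operatorname{dist}(\theta',\theta)=\inf_\gamma|\gamma\theta'-\theta| ,$$

where $|\cdot|$ is always the Euclidean or Frobenius norm. Let $\mathfrak g_p$ be the Lie algebra of the matrices acting on $W_p$, and let $\mathfrak g\theta$ be the tangent space to the orbit of $\theta$.

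### 3.1 Probes

Let $x_1,\dots,x_n$ be independent standard Gaussian inputs. With a frozen Gaussian embedding table, these can be ordinary prompts made of distinct tokens. Let $H$ and $\widehat H$ have rows $f(x_i)$ and $f_{\theta'}(x_i)$.

**LNL (Left-Null Leakage).** Define

$$\mathrm{LNL}(\theta'):=\frac1n|U_0^\top\widehat H|^2=\min_{M\in\mathbb R^{d\times d}}\frac1n\sum_{i}|f_{\theta'}(x_i)-Mf(x_i)|^2. \tag{1}$$

The monitor needs to keep only the probes and $U_0$.

**Moderate updates.** We call $\theta'$ *$\rho$-moderate* if

- $\|W'_\ell-W_\ell\|_{\rm op}\le\rho$ and $\|V'_\ell-V_\ell\|_{\rm op}\le\rho$ for all $\ell$, and
- $\max_p|z'_p(x_i)-z_p(x_i)|\le\rho$ for all but at most $\rho n$ probes.

The rank is unrestricted, and $|\theta'-\theta|$ may be of order $\rho\sqrt d$.

## 4 Theoretical Analysis

The main idea is to move the input along the read directions of one unit and to observe the output along that unit's write directions. Seen this way, the rest of the network is almost affine, and so is its response to any weight perturbation. The unit's own nonlinearity is then exposed.

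### 4.0 Notation and Standing Assumptions

Unless stated otherwise, $x$ is standard Gaussian and $\|F\|_j=(\mathbb E|F|^j)^{1/j}$. The *$p$-fibre* through $x$ is the set of points $x+W_p^\top s$, where $s$ has the shape of $z_p$. We write $\partial_p$, or just $\partial$, for the derivative in $s$. We write $\nabla$ for the derivative in $x$, and $\nabla_{\varphi_p}$ for the derivative with respect to the output of unit $p$. Set

$$Q_p=\partial_pz_p,\qquad T_p=V_p^\top\nabla_{\varphi_p}f,\qquad \chi=d^{-1/2}+\max_{p\ne p'}\big(|\partial_pz_{p'}|+|\nabla_{\varphi_p}z_{p'}|\big).$$

Let $P_p$ be the square block of $T_p$ that acts on the second token.

Fix a constant $c_0$. Constants $c,C$ depend only on $(L,m,R,\varepsilon,c_0)$. Throughout,

$$\rho=(\log d)^{-C_*},$$

where $C_*$ is a sufficiently large constant of this kind, and $d$ is sufficiently large.

**A1 (Weights).** Each layer has at most $c_0d$ units. We have $\|W_\ell\|_{\rm op},\|V_\ell\|_{\rm op}\le c_0$, and $|W_\ell v|\ge|v|/c_0$ for all $v$. Each $W_p$ and $V_p$ has smallest singular value at least $1/c_0$.

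**A2 (Activations).** For all $p$ and $u\ge0$, $\Pr(|z_p|>u)\le c_0e^{-u^2/c_0}+\rho$. Both $\|\max_p|z_p|\,\|_{\log d}$ and $|\mathbb E\varphi_\ell|$ are at most $(\log d)^{c_0}$.

**A3 (Cross-talk).** $\|\chi\|_{\log d}\le\rho$.

**A4 (Residual path).** For each $p$, with probability at least $1-\rho$, both $Q_p$ and $P_p$ have inverses of operator norm at most $c_0$.

A3 limits the influence of one unit on one other unit. It does not ask for the influence of a whole layer to be small.

**Conventions.** Write $a\lesssim b$ if $a\le(\log d)^Cb$, with $C$ independent of $C_*$. Let $K(x)=2+|x|/\sqrt d+\max_p|z_p|$, and write $a\preceq b$ if $a\le K^Cb$ pointwise.

Call a random variable $X$ *tame* if $\|X\|_{c\log d}\lesssim1$ for a constant $c>0$. Both $K$ and $\chi/\rho$ are tame, and so is any product of boundedly many tame variables. For every fixed $C'$, a tame variable is $\lesssim1$ outside probability $d^{-C'}$. Hölder's inequality then gives

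$$\|XZ\|_2\lesssim\|Z\|_2+d^{-1}\|Z\|_4\qquad(X\text{ tame}). \tag{2}$$

**Gaussian tools.** Let $F$ be a smooth function of a standard Gaussian $x$, and let $x'$ be an independent copy of $x$.

- **(G1)** For convex $\Phi$, $\mathbb E\Phi(F-\mathbb EF)\le\mathbb E\Phi(\frac\pi2\nabla F(x)x')$ (Maurey–Pisier [16]). In particular, $\|F-\mathbb EF\|_j\le C\sqrt j\,\|\nabla F\|_j$.
- **(G2)** The $L^2$ distance from $F$ to the polynomials of degree less than $j$ is at most $\|\nabla^jF\|_2$.
- **(G3)** $\|\nabla F\|_2^2\le\|F-\mathbb EF\|_2\,(\|\nabla F\|_2+\|\nabla^2F\|_2)$.

The last two follow from the Hermite expansion. By A1, all three hold on fibres up to constants.

**Variations.** Fix a weight direction $\Delta=(\delta W_\ell,\delta V_\ell)_\ell$ and a matrix $M\in\mathbb R^{d\times d}$. Let $\delta$ denote the derivative along $\Delta$. In $Q_p$ and $T_p$, the fibre directions $W_p^\top$ and the left factor $V_p^\top$ are test directions and are not varied. Put

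$$g=\delta f-Mf,\qquad D=|\Delta|+|M|,\qquad \mathcal D(x)=D+|Mf|+\sum_\ell\big(|\delta W_\ell\,y_\ell|+|\delta V_\ell\,\varphi_\ell|\big).$$

Let $Y(x)$ be the vector of all entries of all the $h_\ell$, $y_\ell$ and $\varphi_\ell$.

**Lemma 1** (Basic bounds).

*(a) $|Y|\preceq\sqrt d$, and every Jacobian $J$ between two stages of the network satisfies $\|J\|_{\rm op}\preceq1$.*

*(b) $|BY|/|B|$ is tame, uniformly over fixed matrices $B$. In particular, $\mathcal D/D$ is tame.*

*(c) $|\delta Y|+|\delta z_\ell|+|\delta J|\preceq\mathcal D$.*

*Proof.* For $j=1,2,3$, as multilinear maps,

$$\|N^{(j)}\|\le Cd^{-(j-1)/2},\qquad\|\nabla^j\psi(z_p)\|\preceq1. \tag{3}$$

The first bound holds because $v\mapsto v/\sqrt{\varepsilon+|v|^2}$ has dimension-free derivative bounds. Together with A1 and $|\varphi_p|\preceq1$, this gives (a).

For (b), it suffices by Minkowski's inequality to treat one row. For $\varphi_\ell$ and $h_\ell$, use (G1), (a) and the bound on the means in A2. For $y_\ell$, use $|\langle v,N(h)^{(t)}\rangle|\le\varepsilon^{-1/2}|\langle v,h^{(t)}\rangle|$.

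Part (c) follows from the chain and product rules. Indeed, by (3) the variation of $N'$ has Frobenius norm at most $C|\delta h|$. The variation of the block-diagonal matrix $(\psi'(z_p))_p$ has Frobenius norm $\preceq|\delta z_\ell|$. □

### 4.1 Fisher Gap Theorem

**Theorem 1** (Fisher Gap). *Under A1–A4, for all $\Delta$ and $M$,*

$$\operatorname{dist}(\Delta,\mathfrak g\theta)+|M|\;\lesssim\;\|\delta f-Mf\|_2\;\lesssim\;\operatorname{dist}(\Delta,\mathfrak g\theta)+|M|. \tag{4}$$

*In particular, the Fisher form $\Delta\mapsto\mathbb E|\delta f|^2$ of a unit-variance Gaussian read-out has kernel exactly $\mathfrak g\theta$. Its other eigenvalues lie between $(\log d)^{-C}$ and $(\log d)^C$.*

The proof uses three lemmas, proved in Appendix A. Define the *essential coordinates* of a unit by $e(z)=(a_2,v_2)$ for a neuron and $e(z)=(q_2,Rk_1-k_2,v_1-v_2)$ for a head. In both cases $e(z)=e_1z^{(1)}+e_2z^{(2)}$, with $e_2$ orthogonal.

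**Lemma 2** (One unit). *For each type of unit there is a linear space $\mathcal K$ of affine vector fields on its input space with the following properties. Let $\zeta$ be any affine vector field.*

*(a) Let $T,\dot T$ be linear maps of the shape of $T_p$, and suppose that the second-token block of $T$ has an inverse of norm at most $c_0$. In $L^2$ of the unit ball, $\dot T\psi+T\psi'\zeta$ is at distance at least $c\operatorname{dist}(\zeta,\mathcal K)$ from the affine functions.*

*(b) $|e(\zeta(0))|\le C\operatorname{dist}(\zeta,\mathcal K)$.*

*(c) If $\zeta(z)=Bz$, with the same $B$ on both tokens, then $\operatorname{dist}(B,\mathfrak g_p)\le C\operatorname{dist}(\zeta,\mathcal K)$.*

*(d) Fix $z^{(1)}$ in a given bounded set. In $L^2$ of the unit ball, $z^{(2)}\mapsto\langle b,\psi^{(2)}(z)\rangle$ is at distance at least $c|b|$ from the polynomials of degree at most two.*

To each unit and each input $x$ we attach the affine field

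$$\zeta_p(z)=\delta z_p+\delta Q_p\,Q_p^{-1}(z-z_p),$$

whose coefficients are evaluated at $x$. For $A\ge1$, let $\mathcal G_p$ be the event that $|z_p|+|W_px|\le A$, that the bounds of A4 hold, and that $K\le(\log d)^C$. Then $\Pr(\mathcal G_p^c)\le C(e^{-cA^2}+\rho)$.

**Lemma 3** (Decoupling).

$$\sum_p\big\|\mathbf 1_{\mathcal G_p}\operatorname{dist}(\zeta_p,\mathcal K)\big\|_2^2\lesssim e^{CA^2}\big(\|g\|_2+\rho D\big)^2 .$$

**Lemma 4** (Independent features). *For $0\le\ell\le L$, let $F=\langle\beta,h_\ell^{(2)}\rangle+\langle b,\varphi_\ell^{(2)}\rangle$, with $b$ absent if $\ell=0$. The $L^2$ distance from $F$ to the functions of $x^{(1)}$ alone is $\gtrsim|\beta|+|b|$.*

*Proof of Theorem 1.* Subtracting an element of $\mathfrak g\theta$ from $\Delta$ does not change $g$. The upper bound therefore follows from Lemma 1. For the lower bound we may assume that $\delta W_p\perp\mathfrak g_pW_p$ for every $p$.

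Put $\eta=\|g\|_2+\rho D$. Group the unknowns as

$$\Delta_\ell=(\delta W_\ell,\delta V_{\ell-1})\quad(\ell\le L),\qquad\Delta_{L+1}=(M,\delta V_L),$$

where $\delta V_0$ is absent. We show by induction that $|\Delta_\ell|\lesssim\eta$. This gives $D\lesssim\|g\|_2+\rho D$, and hence $D\lesssim\|g\|_2$. Fix $\ell\le L$. In Steps 1–4, $p$ ranges over layer $\ell$.

**Step 1: Remove the earlier layers.** The field $\zeta_p$ depends linearly on $(\Delta_1,\dots,\Delta_\ell)$. By Lemma 1, the fields produced by any direction $\widetilde\Delta$ satisfy

$$\sum_p\|\mathbf 1_{\mathcal G_p}\zeta_p\|_2^2\lesssim A^2|\widetilde\Delta|^2. \tag{5}$$

From now on, let $\delta$ and $\zeta_p$ refer to the direction $\Delta_\ell$ alone. Lemma 3, (5) and the induction hypothesis give

$$\sum_p\|\mathbf 1_{\mathcal G_p}\operatorname{dist}(\zeta_p,\mathcal K)\|_2^2\lesssim e^{CA^2}\eta^2. \tag{6}$$

**Step 2: Freeze the coefficients.** Abbreviate $h=h_{\ell-1}$, $\varphi=\varphi_{\ell-1}$ and $\delta V=\delta V_{\ell-1}$. Put $\nu_t=1/r(h^{(t)})$ and $\lambda_t=\nu_t^2\langle h^{(t)},\delta V\varphi^{(t)}\rangle/d$. Then

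$$\delta z_p^{(t)}=\nu_t\big[(\delta W_p-\lambda_tW_p)h^{(t)}+W_p\,\delta V\varphi^{(t)}\big]. \tag{7}$$

Differentiation gives $|\nabla\nu_t|\preceq d^{-1/2}$ and $|\nabla\lambda_t|\preceq(|\delta V\varphi|+|\delta V^\top h|)/d$. Let bars denote means. By Lemma 1 and (G1), we have $\bar\nu_t\gtrsim1$ and

$$\|\nu_t-\bar\nu_t\|_8+\|\nabla\nu_t\|_8\lesssim\frac1{\sqrt d},\qquad\|\lambda_t-\bar\lambda_t\|_8+\|\nabla\lambda_t\|_8\lesssim\frac{|\delta V|}d,\qquad|\bar\lambda_t|\lesssim\frac{|\delta V|}{\sqrt d}. \tag{8}$$

Let $\Lambda_p$ be the expression (7) with $\nu_t,\lambda_t$ replaced by their means. It is linear in $(h,\varphi)$, with coefficients of norm $\lesssim D_p$, where

$$D_p:=|\delta W_p|+|W_p\delta V|+|\Delta_\ell|/\sqrt d,\qquad\sum_pD_p^2\le C|\Delta_\ell|^2.$$

By (8), Lemma 1 and the product rule,

$$\|\delta z_p-\Lambda_p\|_2+\|\delta Q_p-\partial\Lambda_p\|_2\lesssim D_p/\sqrt d\le\rho D_p .$$

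Both $\Lambda_p$ and $z_p$ are computed before unit $p$ acts. Estimate (13) of the appendix therefore gives $|\nabla\partial\Lambda_p|\preceq\chi$ times the norm of the coefficients of $\Lambda_p$, and $|\nabla Q_p|\preceq\chi$. By (G1),

$$\|\partial\Lambda_p-\mathbb E\partial\Lambda_p\|_2\lesssim\rho D_p,\qquad\|Q_p-\bar Q_p\|_2\lesssim\rho .$$

With A4 this shows that $\|\bar Q_p^{-1}\|_{\rm op}\le2c_0$. So the constant map $C_p=(\mathbb E\partial\Lambda_p)\bar Q_p^{-1}$ satisfies

$$|C_p|\lesssim D_p,\qquad\|\mathbf 1_{\mathcal G_p}(\delta Q_pQ_p^{-1}-C_p)\|_2\lesssim\rho D_p.$$

**Step 3: Separate the write matrix from the read matrix.** Let $\hat z_p$ have columns $\bar\nu_tW_ph^{(t)}$, and put $X_p=e(\Lambda_p-C_p\hat z_p)$. On $\mathcal G_p$, Step 2 shows that $X_p$ differs from $e(\zeta_p(0))$ by $\lesssim A\rho D_p$ in $L^2$. Off $\mathcal G_p$ we use $\|X_p\|_4\lesssim D_p$. Lemma 2(b) and (6) then give

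$$\Big(\sum_p\|X_p\|_2^2\Big)^{1/2}\lesssim\omega:=e^{CA^2}\eta+(e^{-cA^2}+\rho)^{1/4}|\Delta_\ell| .$$

By causality, the first token's activations depend only on $x^{(1)}$. Hence there is a constant matrix $B_p$ such that, up to a function of $x^{(1)}$,

$$X_p=\bar\nu_2\,e_2\big[(\delta W_p-B_pW_p)h^{(2)}+W_p\,\delta V\varphi^{(2)}\big].$$

Apply Lemma 4 to each row and sum over $p$. Since $|W_\ell\delta V|\ge|\delta V|/c_0$, we obtain

$$|\delta V|^2+\sum_p|\delta W_p-B_pW_p|^2\lesssim\omega^2. \tag{9}$$

**Step 4: Identify the gauge.** The perturbation $\delta W_p=B_pW_p$ produces exactly the field $z\mapsto B_pz$. By (5) and (9), the rest of $\Delta_\ell$ produces fields of total size $\lesssim A\omega$. For large $A$ we have $\Pr(\mathcal G_p)\ge1/2$, so (6) and Lemma 2(c) give

$$\sum_p\operatorname{dist}(B_p,\mathfrak g_p)^2\lesssim A^2\omega^2 .$$

Since $\delta W_p\perp\mathfrak g_pW_p$, this and (9) imply $|\Delta_\ell|\lesssim A\omega$. The hidden exponent does not depend on $A$. Take $A^2$ to be a large constant multiple of $\log\log d$. The term containing $|\Delta_\ell|$ is then absorbed on the left, while $Ae^{CA^2}$ remains polylogarithmic. Thus $|\Delta_\ell|\lesssim\eta$.

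**Step 5: The output.** Define $\nu_2,\lambda_2$ as in Step 2, with $\ell=L+1$. The earlier groups contribute $\lesssim\eta$ to $\|g\|_2$. By (8), up to an $L^2$ error $\lesssim\eta$,

$$g=\bar\nu_2\big[-(M+\bar\lambda_2I)h_L^{(2)}+\delta V_L\varphi_L^{(2)}\big].$$

Lemma 4 gives $|M+\bar\lambda_2I|+|\delta V_L|\lesssim\eta$. Finally, $|\bar\lambda_2I|\lesssim|\delta V_L|$ by (8), so $|M|\lesssim\eta$. □

**Interpretation.** Outside the gauge directions, no combination of changes across layers can cancel by more than a polylogarithmic factor. An arbitrary linear correction of the last layer does not help.

### 4.2 Left-Null Rigidity Theorem

**Theorem 2** (Left-Null Rigidity). *Assume A1–A4 and $d/\rho\le n\le d^2$. With probability at least $1-1/d$ over the probes, every $\rho$-moderate $\theta'$ satisfies*

$$\operatorname{dist}(\theta',\theta)^2\lesssim\mathrm{LNL}(\theta'). \tag{10}$$

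*The weights $\theta'$ may depend on both $\theta$ and the probes.*

*Proof.* **Step 1: A good set of probes.** We claim that the following hold together with the stated probability.

- **(E1)** $K(x_i)\lesssim1$ for all $i$.
- **(E2)** $\sum_{i\in S}\mathcal D(x_i)^2\lesssim(d+|S|)D^2$ for all $S\subseteq\{1,\dots,n\}$ and all $\Delta,M$.
- **(E3)** $\sum_i|g(x_i)|^2\gtrsim n(\operatorname{dist}(\Delta,\mathfrak g\theta)+|M|)^2$ for all $\Delta,M$.

(E1) follows from tameness.

(E2) is a submatrix bound of the kind used in [17]. Let $\mathbf Y$ have rows $Y(x_i)$. It suffices to show that the norm

$$\max_S\frac{\|\mathbf Y_S\|_{\rm op}}{\sqrt{d+|S|}}$$

is tame. The mean of $\mathbf Y$ contributes at most $|\mathbb EY|\lesssim1$. By (G1), applied to a power of this norm, we may replace the centred rows by $\nabla Y(x_i)x_i'$. Given the probes, these are independent Gaussian vectors of dimension $O(d)$ with covariances at most $\kappa^2I$, where $\kappa=\max_iK(x_i)^C$ is tame. A net argument [19] bounds the operator norm of the rows in $S$ by $C\kappa(\sqrt d+\sqrt{|S|}+u)$, outside probability $e^{-u^2}$. A union bound over the at most $n^j$ sets of each size $j$ proves the claim.

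For (E3), consider the quadratic forms $(\Delta,M)\mapsto|g(x_i)|^2$. They vanish on the gauge directions. On the orthogonal complement, which has dimension $O(d^2)$, their mean is $\gtrsim1$ by Theorem 1 and their operator norm is $\preceq d$. Truncating to the event $K\lesssim1$ changes the mean by at most $1/d$.

The matrix Chernoff bound [18] states the following. If independent positive semidefinite $k\times k$ matrices have norm at most $b$ and expected sum at least $\lambda I$, then their sum is at least $\lambda I/2$, outside probability $ke^{-\lambda/(8b)}$. Here $\lambda/b\gtrsim n/d\ge1/\rho$, which proves (E3).

**Step 2: Fix the gauge.** For each $p$, choose a gauge element $\gamma_p$ that minimises $|\gamma_pW_p'-W_p|$. By A1, any element that does at least as well as the identity lies within $C\rho$ of it, so a minimiser exists. Replace $\theta'$ by $\gamma\theta'$, which leaves LNL unchanged, and put $\Delta=\theta'-\theta$.

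The matrices in $\Delta$ have operator norm at most $C\rho$. By (E1), we still have $\max_p|z_p'-z_p|\lesssim\rho$ outside a set $S$ of at most $\rho n$ probes.

Minimality gives $\langle\delta W_p,B(W_p+\delta W_p)\rangle=0$ for all $B\in\mathfrak g_p$. Hence $|\langle\delta W_p,BW_p\rangle|\le C\rho\,|\delta W_p|\,|BW_p|$, and so $|BW_p|\le2|\delta W_p-BW_p|$. By A1, the norm of a gauge direction is at most a constant times the norm of its $W$-part. The triangle inequality now gives

$$|\Delta|\le C\operatorname{dist}(\Delta,\mathfrak g\theta).$$

**Step 3: Linearise.** Fix a probe outside $S$, and take $M=0$ in $\mathcal D$. The operator norm bounds give $\mathcal D\lesssim\rho\sqrt d$. By induction through the network, every activation changes by $\lesssim\mathcal D$, and this change differs from the first variation by $\lesssim\rho\mathcal D$. Indeed, the new remainder at each stage is as follows.

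- At a normalisation it is at most $C|h'-h|^2/\sqrt d$, by (3).
- At a weight matrix it is at most $C\rho$ times the change in the input.
- At a layer of units it is $\lesssim\max_p|z_p'-z_p|\cdot|z'_\ell-z_\ell|$.

Consequently,

$$|f_{\theta'}-f-\delta f|\lesssim\rho\mathcal D. \tag{11}$$

**Step 4: Sum over the probes.** Fix any $M$. Discarding $S$, and using (E2), (E3), (11) and $|g|\preceq\mathcal D$, we get

$$\Big(\sum_{i\notin S}|f_{\theta'}(x_i)-(I+M)f(x_i)|^2\Big)^{1/2}\ge\frac{\sqrt n\,D}{(\log d)^{C}}-(\log d)^C\big(\sqrt{d+\rho n}+\rho\sqrt n\big)D .$$

Since $d\le\rho n$, the right side is $\gtrsim\sqrt n\,|\Delta|$. Minimising over $M$ and using (1) proves (10). □

*Remark 1 (Sharpness).* By A1, $V_L$ has at least $d/3$ columns. If $n<d/3$, an arbitrarily small rank-one update of $V_L$ annihilates every $\varphi_L^{(2)}(x_i)$, as in [2]. It has zero leakage, yet it changes $f$ by Lemma 4. So order $d$ probes are necessary. Theorem 3(a) below shows that the rate in (10) is also optimal up to polylogarithmic factors.

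### 4.3 Drift Certificate

**Theorem 3** (Drift Certificate). *Work on the event of Theorem 2.*

*(a) If $\operatorname{dist}(\theta',\theta)<\rho^2$, then $\theta'$ is gauge equivalent to a $\rho$-moderate model, and $\|f_{\theta'}-f\|_2\lesssim\operatorname{dist}(\theta',\theta)$.*

*(b) Suppose that $\theta'$ is $\rho$-moderate with $\mathrm{LNL}(\theta')\le\rho^6$, or that $\theta'$ ends any continuous path from $\theta$ along which $\mathrm{LNL}\le\rho^6$. Then*

$$\operatorname{dist}(\theta',\theta)^2+\mathbb E|f_{\theta'}-f|^2\lesssim\mathrm{LNL}(\theta').$$

*If the two models share an unembedding whose rows have norm at most $b$, their next-token distributions satisfy $\mathbb E\,\mathrm{KL}\lesssim b^2\,\mathrm{LNL}(\theta')$.*

*Proof.* (a) Choose a gauge in which $\Delta=\theta'-\theta$ has norm less than $\rho^2$, and take $M=0$. At any input with $K\lesssim1$ and $\mathcal D\lesssim\rho^{3/2}$, induction through the layers shows that all activations and pre-activations change by $\lesssim\mathcal D$. In particular they change by less than $\rho$. By (E1) and (E2), all but $\rho n$ probes are of this kind, so $\theta'$ is moderate.

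By tameness, a fresh input is also of this kind outside probability $d^{-C'}$, for any fixed $C'$. On the remaining event we use $|f_{\theta'}-f|\le d^C|\Delta|$. This holds for all inputs, because $N$ is Lipschitz and $|y_\ell|\le\sqrt{2d}$. Hence $\|f_{\theta'}-f\|_2\lesssim|\Delta|$. Take the infimum over gauges.

(b) In the moderate case, Theorem 2 gives $\operatorname{dist}(\theta',\theta)\le\rho^{5/2}$, so (a) applies.

For a path $(\theta_u)_{u\in[0,1]}$, let $I=\{u:\operatorname{dist}(\theta_u,\theta)<\rho^2\}$. This set is open and contains $0$. By (a) and Theorem 2, the distance is at most $\rho^{5/2}$ on $I$.

To see that $I$ is closed, let $u_i\to u$ with $|\gamma_i\theta_{u_i}-\theta|\le2\rho^{5/2}$. The weights $\theta_{u_i}$ are bounded, and by A1 the unit blocks of $\gamma_i\theta_{u_i}$ have singular values bounded below. So all the matrices $G^{\pm1}$ and $G'^{\pm1}$ in $\gamma_i$ are bounded. A convergent subsequence shows that $u\in I$. Thus $I=[0,1]$, and (a) and Theorem 2 apply at the endpoint.

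Finally, every logit moves by at most $b|f_{\theta'}-f|$. Hoeffding's lemma gives $\mathrm{KL}\le b^2|f_{\theta'}-f|^2/2$. □

**Implication.** A continuous training run whose leakage is identically zero never changes the model, on any input of any length.

### 4.4 Random-Weight Baseline

**Theorem 4** (Gaussian weights). *Let all weights be independent $N(0,1/d)$ variables, and let each $W_\ell$ have between $2d$ and $O(d)$ rows. There is a constant $c_0$ such that, for every fixed $C_*$ and all large $d$, A1–A4 hold with probability at least $1-1/d$. In fact, they hold with $\rho$ replaced by $\mathrm{polylog}(d)/\sqrt d$.*

The row condition covers attention layers with $d/m$ heads and SwiGLU layers with between $d$ and $O(d)$ neurons. The proof is in Appendix A.5.

## 5 Discussion

**Left and right null spaces.** Taking $\Delta=0$ in (E3) shows that $H$ has full column rank. In our setting the right-null probes of [1] therefore have nothing to measure at the last layer. The left null space, which records the linear relations among the prompts, controls all of the order $d^2$ weights.

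**Fisher silence.** In [1], Fisher silence of a null space is a hypothesis. Theorem 1 determines which weight directions are silent. By (4), allowing a free matrix $M$ loses only a polylogarithmic factor, so left-null leakage and Fisher information are locally equivalent measures of drift.

**Limitations and scope.** The probes are Gaussian and the embeddings are frozen. The KL bound is an average over the probe distribution, although the bound on the weights involves no distribution. Dead, duplicated or strongly coupled units can violate A1–A4. Some such assumption is necessary, since changes to the input weights of a dead unit are invisible.

## 6 Conclusion

For incoherent deep transformers, the left null space of the last layer detects every moderate drift. The leakage controls the squared weight change modulo gauge, and nearly linearly many probes suffice even when the update is designed against them.

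**Open problems.** (1) **Global** stability for arbitrary $\theta'$, where permutations of units must be allowed; (2) **trained** weights and natural text; (3) **growing** depth and head dimension; (4) **left-null recovery** of the update itself by an efficient algorithm.

# A Proofs of Theoretical Results

## A.1 Proof of Lemma 2

In both cases $\psi^{(2)}$ is a linear function plus $\sigma(\tau)\pi$, where $\tau$ and $\pi$ are polynomials. For a neuron, $\tau=a_2$ and $\pi=a_2v_2$. For a head with $e(z)=(q,k,v)$, we have $\tau=\langle q,k\rangle/\sqrt m$ and $\pi=v$.

Let $\mathcal S$ be the finite-dimensional space spanned by the functions $B\psi^{(2)}$, for matrices $B$, and by the polynomials of degree at most three. For a neuron, also include these polynomials multiplied by $\sigma(a_1)$ and by $\sigma(a_1)^2$. Define

$$\mathcal K=\{\zeta\text{ affine}:(\psi^{(2)})'\zeta\in\mathcal S\}.$$

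Multiplying the function in (a) by the inverse of the second-token block of $T$ gives $(\psi^{(2)})'\zeta$ plus an element of $\mathcal S$. The linear map $\zeta\mapsto(\psi^{(2)})'\zeta\bmod\mathcal S$ has kernel $\mathcal K$. Equivalence of norms in finite dimension proves (a).

For (b) and (c), it likewise suffices to treat $\zeta\in\mathcal K$. Up to an affine function,

$$(\psi^{(2)})'\zeta=\sigma(\tau)(1-\sigma(\tau))(\tau'\zeta)\pi+\sigma(\tau)\pi'\zeta .$$

With the other variables fixed generically, $\tau$ is a nonconstant linear function of $a_2$ or $q_2$. Since $\sigma$ is transcendental, we may compare coefficients of powers of $\sigma(\tau)$. This gives $\tau'\zeta=0$ and $\pi'\zeta=B_0\pi$ for some matrix $B_0$.

For a neuron, these equations say that $e(\zeta)=(0,B_0v_2)$, which proves (b) and (c).

For a head, write $e(\zeta)=(\zeta_q,\zeta_k,\zeta_v)$. The equations become

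$$\langle\zeta_q,k\rangle+\langle q,\zeta_k\rangle=0,\qquad\zeta_v=B_0v .$$

Their lowest-degree terms give $e(\zeta(0))=0$, which is (b). Now let $\zeta(z)=Bz$, and split $B$ into $3\times3$ blocks.

- The second equation gives $B_{vq}=B_{vk}=0$.
- Setting $q_2=0$ in the first gives $B_{qk}=B_{qv}=0$.
- Its terms in $q_1$ and $v_1$ give $B_{kq}=B_{kv}=0$.
- Its terms in $k_2$ and $k_1$ give $B_{qq}=-B_{kk}^\top$ and $B_{kk}R=RB_{kk}$.

Thus $B\in\mathfrak g_p$, which proves (c).

The function in (d) is not a polynomial when $b\ne0$. Compactness gives the uniform bound. □

## A.2 Locality along a fibre

Append to $f$ a matrix $Z=I$ with variation $\delta Z=-M$, so that $g=\delta(Zf)$. Define $T_p$ using $Zf$.

The nonlinear stages $\Psi_a$ of the network are its normalisations and its units. Let $F$ be a linear functional of the activations, and let $\alpha_a$ be its gradient with respect to the output of stage $a$. Consider two additive perturbations, each of the input or of a unit's output. Let $\xi_a$ and $\tilde\xi_a$ be the resulting derivatives of the input of stage $a$. By the chain rule, the mixed second derivative of $F$ is

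$$\sum_a\langle\alpha_a,\Psi_a''[\xi_a,\tilde\xi_a]\rangle. \tag{12}$$

Call $\xi$ a *$p$-tangent* if it comes from a coordinate direction of $\partial_p$ or of $\nabla_{\varphi_p}$. Such a tangent has $|\xi|\preceq1$, and $|\xi_{p'}|\le\chi$ at every unit $p'\ne p$. By (3) and Cauchy–Schwarz,

$$\Big|\sum_{a\ne p}\langle\alpha_a,\Psi_a''[\xi_a,\tilde\xi_a]\rangle\Big|\preceq\chi\,|\alpha|\,|\tilde\xi|\qquad\text{for all vectors }\alpha,\tilde\xi. \tag{13}$$

In particular, if $F$ has coefficients of norm one and is computed before unit $p$ acts, then $|\nabla\partial_pF|\preceq\chi$.

Define

$$\Xi_p=\partial^2(V_p^\top Zf)-T_p\psi''(z_p)[Q_p,Q_p].$$

**Lemma 5** (Locality). *Pointwise, $|\partial Q_p|+|\partial T_p|\preceq\chi$, and*

$$\sum_p\big(|\delta z_p|^2+|\delta Q_p|^2+|\delta T_p|^2\big)\preceq\mathcal D^2,\qquad\sum_p\big(|\partial\delta Q_p|^2+|\partial\delta T_p|^2+|\delta\Xi_p|^2\big)\preceq\chi^2\mathcal D^2 .$$

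*Proof.* The first sum is bounded by Lemma 1(c) and A1.

Every entry of $\partial Q_p$, $\partial T_p$ or $\Xi_p$ has the form (12), with two $p$-tangents $\xi^p,\tilde\xi^p$ and without the term $a=p$. Here $\alpha^p$ is the gradient of an entry of $z_p$ or of $V_p^\top Zf$. So (13) gives the first claim.

As $p$ varies, these vectors are Jacobians or their transposes applied to the rows of the $W_\ell$ or the columns of the $V_\ell$. Hence A1 and Lemma 1 give

$$\sum_p\big(|\delta\alpha^p|^2+|\delta\xi^p|^2+|\delta\tilde\xi^p|^2\big)\preceq\mathcal D^2,\qquad\sum_p|\xi^p_{p'}|^2\preceq1\ \text{ for each unit }p'. \tag{14}$$

Apply $\delta$ to (12). When $\delta$ falls on one of the three vectors, at least one $p$-tangent is left unvaried. So (13) bounds these terms by

$$\preceq\chi\big(|\delta\alpha^p|+|\delta\xi^p|+|\delta\tilde\xi^p|\big).$$

When $\delta$ falls on $\Psi_a''$, the normalisations contribute $\preceq\mathcal D/d$, by (3). The units contribute

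$$\preceq\sum_{p'\ne p}|\alpha^p_{p'}|\,|\delta z_{p'}|\,|\xi^p_{p'}|\,|\tilde\xi^p_{p'}|\preceq\chi\Big(\sum_{p'}|\delta z_{p'}|^2|\xi^p_{p'}|^2\Big)^{1/2}.$$

Square, sum over the $O(d)$ units $p$, and use (14) and $\chi^2\ge1/d$. □

## A.3 Proof of Lemma 3

Given $x$, resample it within its $p$-fibre to obtain $\tilde x=x+W_p^\top s$. Then $\tilde x$ is standard Gaussian and $|s|$ is tame. With all coefficients evaluated at $x$, put

$$\tilde z=z_p+Q_ps,\qquad\dot z=\delta z_p+\delta Q_ps,\qquad\Gamma(s)=\delta T_p\,\psi(\tilde z)+T_p\,\psi'(\tilde z)\dot z .$$

We show that $V_p^\top g(\tilde x)-\Gamma(s)$ is nearly affine in $s$. Define

$$\mathcal H(T,Q,z;\dot T,\dot Q,\dot z)=\dot T\psi''(z)[Q,Q]+T\psi'''(z)[\dot z,Q,Q]+T\psi''(z)[\dot Q,Q]+T\psi''(z)[Q,\dot Q].$$

The second derivative of $\Gamma$ is $\mathcal H(T_p,Q_p,\tilde z;\delta T_p,\delta Q_p,\dot z)$. The second derivative of $V_p^\top g$ is $\mathcal H(T_p,Q_p,z_p;\delta T_p,\delta Q_p,\delta z_p)+\delta\Xi_p$, with everything evaluated at $\tilde x$.

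To compare them, apply (G1) on fibres. For any $F$, it gives $\|F(\tilde x)-F(x)\|_j\le C\sqrt j\|\partial F\|_j$. Also,

$$F(\tilde x)-F(x)-\partial F(x)s=F^\circ(\tilde x)-F^\circ(x)-\partial F^\circ(x)s .$$

Here $F^\circ$ is $F$ minus the fibrewise affine function that matches the fibre means of $F$ and $\partial F$. It satisfies $\|F^\circ\|_j+\|\partial F^\circ\|_j\le Cj\|\partial^2F\|_j$.

By these bounds and Lemma 5, the first three arguments of $\mathcal H$ differ between the two expressions by $\rho$ times a tame variable. By the same bounds and (2), the last three differ in $L^2$ by

$$\lesssim\|\partial\delta T_p\|_2+\|\partial\delta Q_p\|_2+D/d .$$

These last three arguments all have $L^4$ norm $\lesssim D$. The map $\mathcal H$ is linear in them, and its coefficients and their derivatives grow polynomially in the first three arguments. So (2) yields

$$\begin{aligned}\|\partial_s^2(V_p^\top g(\tilde x)-\Gamma)\|_2\lesssim{}&\rho\big(\|\delta T_p\|_2+\|\delta Q_p\|_2+\|\delta z_p\|_2\big)\\&+\|\partial\delta T_p\|_2+\|\partial\delta Q_p\|_2+\|\delta\Xi_p\|_2+D/d .\end{aligned}$$

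By Lemma 5, the squares of the right sides sum to $\lesssim\rho^2D^2$.

Let $w_p(x)$ be the $L^2$ distance from $\Gamma$ to the affine functions of $s$, conditionally on $x$. By A1, $\sum_p|V_p^\top g|^2\le C|g|^2$. Therefore (G2) gives

$$\sum_p\|w_p\|_2^2\lesssim\|g\|_2^2+\rho^2D^2 .$$

Now let $x\in\mathcal G_p$. Given $x$, the variable $s$ is Gaussian with mean $O(A)$ and covariance of order one. Since $\|Q_p^{-1}\|_{\rm op}\le c_0$ and $|\det Q_p|\lesssim1$, the density of $\tilde z$ is $\gtrsim e^{-CA^2}$ on the unit ball. Moreover, $\dot z=\zeta_p(\tilde z)$. Lemma 2(a) gives $\operatorname{dist}(\zeta_p,\mathcal K)\lesssim e^{CA^2}w_p$. □

## A.4 Proof of Lemma 4

The case $\ell=0$ is immediate, and we proceed by induction. Since $h_\ell=h_{\ell-1}+V_\ell\varphi_\ell$, it is equivalent to treat

$$F=\langle\beta,h_{\ell-1}^{(2)}\rangle+\langle b,\varphi_\ell^{(2)}\rangle,\qquad|\beta|+|b|=1 .$$

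Let $w=\|F-\mathbb E[F\mid x^{(1)}]\|_2$. By (3) and (12), we have $|\nabla F|+|\nabla^2F|\preceq1$ in Frobenius norm. Applying (G3) in the variable $x^{(2)}$ gives

$$\|\nabla_{x^{(2)}}F\|_2^2\lesssim w. \tag{15}$$

For $p$ in layer $\ell$, write $F=\langle b_p,\varphi_p^{(2)}\rangle+F_p$. In this proof, fibres move the second token only. Along a line in such a fibre, the third derivative of $F_p$ is

$$\sum_{a\ne p}\big\langle\alpha^p_a,\ \Psi_a'''[\xi_a,\xi_a,\xi_a]+3\Psi_a''[\xi_a,\xi_a']\big\rangle .$$

Here $\xi$ and $\xi'$ are the first and second derivatives of the stage inputs up to layer $\ell$. By (13), $|\xi'|\preceq\chi$. The gradient $\alpha^p$ of $F_p$ differs from the gradient $\alpha$ of $F$ by $\preceq|b_p|$. Hence (3) and Cauchy–Schwarz give

$$|\partial^3F_p|\preceq\chi\Big[\Big(\sum_{p'}|\alpha_{p'}|^2|\partial_pz_{p'}|^2\Big)^{1/2}+|b_p|+d^{-1/2}\Big].$$

By (14), it follows that $\sum_p\|\partial^3F_p\|_2^2\lesssim\rho^2$.

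We now have three approximations along the fibre, all in $L^2$.

- By (G2), $F$ is within $C\|\partial F\|_2$ of a constant.
- By (G2), $F_p$ is within $C\|\partial^3F_p\|_2$ of a quadratic polynomial.
- As in A.3, replacing $z_p(\tilde x)$ by $\tilde z$ changes $\langle b_p,\psi^{(2)}\rangle$ by $\lesssim\rho|b_p|$.

Choose a constant $A$ with $\Pr(\mathcal G_p)\ge1/2$. By causality, $Q_p$ is block triangular, so on $\mathcal G_p$ its second diagonal block has an inverse of norm at most $c_0$. The density argument of A.3 and Lemma 2(d) give

$$|b_p|\lesssim\|\partial F\|_2+\|\partial^3F_p\|_2+\rho|b_p| .$$

Square and sum over $p$. By A1 and (15), $|b|\lesssim\sqrt w+\rho$. The induction hypothesis and Lemma 1(b) give $|\beta|\lesssim w+|b|$. Therefore $1\lesssim w+\sqrt w+\rho$, and so $w\gtrsim1$. □

## A.5 Proof of Theorem 4

Call a function of $(\theta,x)$ *jointly tame* if its joint $L^j$ norm is at most $(j\log d)^C$ for all $j\ge2$. Bounded products, and maxima of polynomially many such variables, are jointly tame. By Markov's inequality, a jointly tame variable has $L^{\log d}$ norm in $x$ that is $\lesssim1$, outside probability $d^{-10}$ in $\theta$. Below, $O_*(u)$ means $u$ times a jointly tame variable.

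**A1.** This follows from the standard singular-value bounds for Gaussian matrices [19].

**A2.** Given $y_\ell$, the entries of $z_p$ are centred Gaussians of variance at most one. So $K$ and all Jacobian operator norms are jointly tame.

We bound the means by induction, with each step failing with probability at most $d^{-5}$. Suppose that $\|\langle v,y_\ell^{(t)}\rangle\|_2\lesssim|v|$ for all $v$, as is true for $\ell=1$. Each column of $\varphi_p$ is obtained by applying the value rows of $W_p$ to a vector

$$u(x)=\sum_t\omega_t(x)\,y_\ell^{(t)},\qquad\|\omega_t\|_2\lesssim1 .$$

This vector is independent of the value rows, and Cauchy–Schwarz gives $|\mathbb E_xu|\lesssim1$. Hence $|\mathbb E_x\varphi_p|\lesssim d^{-1/2}$. It follows that $|\mathbb E_x\varphi_\ell|$ and $|\mathbb E_xh_\ell|$ are $\lesssim1$. The proof of Lemma 1(b) then gives the induction hypothesis for $y_{\ell+1}$.

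For the tail bound, fix an integer $j\le\log d$. Choose a 1-Lipschitz function $\Phi_j$ between $\mathbf 1_{|z|>j+1}$ and $\mathbf 1_{|z|>j}$. The map $W_p\mapsto\mathbb E_x\Phi_j(W_py_\ell)$ has Lipschitz constant $\lesssim1$ and mean at most $Ce^{-cj^2}$. By Gaussian concentration, it exceeds its mean by $\lesssim d^{-1/2}$, simultaneously for all $p$ and $j$. Monotonicity handles all other thresholds.

**A3.** For $p'\ne p$, each derivative in the definition of $\chi$ is $W_{p'}$ applied to vectors that are independent of $W_{p'}$ and have jointly tame norm. Thus $\chi=O_*(d^{-1/2})$.

**A4.** Given $y_\ell$, the variables $|\varphi_p|^2$ are independent and have bounded moments of every fixed order. So all $r(h_\ell^{(t)})\le C$, outside joint probability $d^{-20}$.

Let $J$ be the Jacobian between two residual states, with $d\times d$ token blocks $J_{tt'}$. Passing through layer $\ell$ adds a term $V_\ell X$ to each block, where $X$ is independent of $V_\ell$ and has jointly tame operator norm. The trace of this term is conditionally Gaussian with variance $|X|^2/d=O_*(1)$. Hence

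$$d^{-1}\operatorname{tr}J_{tt'}=\mathbf 1_{t=t'}+O_*(1/d).$$

On each token, $N'$ is $r^{-1}I$ plus a bounded matrix of rank one.

The blocks of $Q_p$ are $W_p(N'J)_{tt'}W_p^\top$, and $W_p$ is independent of $N'J$. For a fixed matrix $X$, the Hanson–Wright inequality [19] gives $W_pXW_p^\top=d^{-1}(\operatorname{tr}X)I+O_*(\|X\|_{\rm op}/\sqrt d)$. So these blocks equal $\mathbf 1_{t=t'}r^{-1}I+O_*(d^{-1/2})$.

Next, $P_p=V_p^\top\mathcal J(h_\ell)V_p$, where $\mathcal J(h)$ is the Jacobian of $f$ with respect to the second token of the state $h$ after layer $\ell$. To remove the dependence of $\mathcal J$ on $V_p$, put

$$h^u=h_\ell-uV_p\varphi_p,\qquad0\le u\le1 .$$

The later weights are independent of $(h^u,V_p\varphi_p)$. So the bounds above on pre-activations and cross-talk hold at $h^u$, uniformly in $u$. Estimate (13) gives $\|\frac{d}{du}\mathcal J(h^u)\|_{\rm op}=O_*(d^{-1/2})$. By Minkowski's inequality, the same bound holds for $\mathcal J(h^1)-\mathcal J(h^0)$.

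The matrix $\mathcal J(h^1)$ is independent of $V_p$. Hanson–Wright and the trace estimate now give $P_p=r^{-1}I+O_*(d^{-1/2})$. Thus all $Q_p$ and $P_p$ have bounded inverses outside joint probability $d^{-10}$. Markov's inequality in $\theta$ gives A4. □
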